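\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dec}{dec}

\title{Undecidability of Convergence for Rank-Six Symmetric\\ Matrix Completion via Constant-Step Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a solution, factorized gradient descent for symmetric matrix completion is governed by a rate that can be computed from the solution, the sampling set and the step size. We show that this description has no computable global counterpart. For every rank $r\ge6$ and every small $\varepsilon>0$, we construct one instance with a rational positive semi-definite solution, a designed (non-random) sampling set and a constant rational step size. On this instance it is undecidable whether gradient descent, run in exact arithmetic from a given rational point, converges to the solution. The incoherence and the condition number are at most $1+\varepsilon$, the local rate is at most $1/2+\varepsilon$, and the trajectories that we use stay within relative error $\varepsilon$ of the solution. The outcome is constant on a ball around each of our initial points. It follows that, on this instance, the probability of success from a Gaussian initialization is not a computable number, and the time before linear convergence sets in has no computable bound.
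\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix, given some of its entries. A standard approach in the positive semi-definite (PSD) case writes the unknown as $XX^\top$ and runs gradient descent on the squared error over the observed entries. Most of the theory assumes an incoherent solution and a random sampling set. Under these assumptions, a regularized loss has no spurious local minima \cite{glm,chenli}, and the unregularized iteration converges from a spectral or a small initialization \cite{mwcc,mafattahi}. See \cite{cly} for recent sample bounds for non-convex methods.

Vu and Raich \cite{vr} dropped the statistical model. From the solution $M$, the sampling set $\Omega$ and the step size $\eta$, they built a matrix $H$ and proved that gradient descent converges locally at rate $\rho(H)$ whenever $\rho(H)<1$. For a given instance, this turns the final phase of the algorithm into an eigenvalue calculation. It leaves open which initial points reach that phase, how long they take, and how likely a random initial point is to be one of them. All three answers are determined by $(M,\Omega,\eta)$, so one may hope to calculate them too.

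Earlier negative results do not exclude this. Matrix completion is hard in the worst case \cite{hmrw}, and designed sampling sets can create exponentially many spurious minima \cite{yzls}. However, questions about solutions and critical points are semialgebraic, and hence decidable. Large steps can make matrix factorization chaotic \cite{lm}, but chaos does not imply undecidability. The closest work comes from the theory of computation. Analytic maps and polynomial differential equations can simulate Turing machines \cite{km,gcb}, and the basin of a hyperbolic sink of an analytic system can be non-computable \cite{gz}. Among learning algorithms, online gradient descent can encode polynomial-space computations \cite{crw}, and replicator dynamics in games is Turing complete \cite{afp}. These constructions are free to choose a general map, a vector field, a stream of losses or a game. Here the map must be the gradient step of a single quartic of a very special form, with zero minimum and fixed rank.

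In this paper, we show that none of the three quantities can be computed, already for one instance of rank six that has a fast local rate. To our knowledge, this is the first undecidability result for the convergence of gradient descent in matrix completion. The proof runs a counter machine on the rows of $X$. Storing a counter as a power of a fixed base, and correcting errors with a contracting map, are established devices \cite{ss,gcb}. The new part is a network that carries out such a computation through the sampling set, and that is stable under perturbations of all entries of $X^0$.

\section{Gradient Descent for Matrix Completion}

\textit{\textbf{Notations.}} We write $\norm{\cdot}_F$, $\norm{\cdot}_2$ and $\norm{\cdot}_{2,\infty}$ for the Frobenius norm, the spectral norm and the largest row norm. The standard basis vectors are $e_c$, and $x_i$ is the $i$th row of $X$, written as a column. The constant $C$ may increase from line to line.

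Let $M=X^*X^{*\top}=U\Lambda U^\top$ be an $n\times n$ PSD matrix of rank $r$, where $U\in\R^{n\times r}$ has orthonormal columns. Its incoherence is $\mu=(n/r)\norm U_{2,\infty}^2$, and its condition number is $\kappa=\lambda_1/\lambda_r$. For a symmetric set $\Omega$, the operator $\PO$ sets the entries outside $\Omega$ to zero. Algorithm~\ref{alg} is gradient descent on $\frac14\norm{\PO(XX^\top-M)}_F^2$ over $\R^{n\times r}$. Its error is $E^k=X^kX^{k\top}-M$.

\begin{algorithm}[h]
\caption{Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\Require $X^0$, $\PO(M)$, $\eta$
\For{$k=0,1,2,\ldots$}
\State $X^{k+1}=X^k-\eta\,\PO(X^kX^{k\top}-M)X^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The matrix $H$ of \cite{vr} represents the map
\[
E\mapsto E-\eta\bigl(\PO(E)M+M\PO(E)\bigr)
\]
on the tangent space $\{X^*W^\top+WX^{*\top}\}$, extended by zero. The substitution $E=X^*W^\top+WX^{*\top}$ shows that $\rho(H)$ is the spectral radius of the Jacobian of the update at $X^*$, modulo rotations of $X^*$. Theorem~1 of \cite{vr} states that, if $\rho(H)<1$, there are $\varrho,C>0$ such that
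\begin{equation}\label{eq:local}
\norm{E^0}_F<\varrho\quad\Longrightarrow\quad\norm{E^k}_F\le C\norm{E^0}_F\,\rho(H)^k .
\end{equation}
We take $\varrho$ rational.

\section{Global Convergence Analysis}

\begin{definition}
The basin of $M$ is $\mathcal B=\{X^0\in\R^{n\times r}: E^k\to0\}$. A real number is computable if some algorithm approximates it to any requested accuracy.
\end{definition}

\begin{theorem}\label{thm}
Let $r\ge6$ and $0<\varepsilon<1/2$. There exist $n$, a rational PSD matrix $M$ of rank $r$, a symmetric set $\Omega$ and a rational $\eta>0$ such that
\[
\mu\le1+\varepsilon,\qquad\kappa\le1+\varepsilon,\qquad\rho(H)\le\tfrac12+\varepsilon,
\]
and the following statements hold.
\begin{enumerate}
\item There are rational matrices $Y_0,Y_1$, a rational $\delta>0$ and an undecidable set $\mathcal K$ of positive integers such that, for every integer $\ell\ge1$ and every real $X^0$ with $\norm{X^0-Y_0-8^{-\ell}Y_1}_F\le\delta\,8^{-\ell}$,
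\[
X^0\in\mathcal B\iff\ell\in\mathcal K .
\]
All these trajectories satisfy $\norm{E^k}_F\le\varepsilon\norm M_F$ for every $k$. In particular, no algorithm decides whether a rational $X^0$ lies in $\mathcal B$.
\item If $X^0$ has independent Gaussian entries with rational means and a common positive rational variance, then $\mathbb P(X^0\in\mathcal B)$ is not computable.
\item No computable integer-valued function $T$, defined on all rational $n\times r$ matrices, satisfies $\norm{E^k}_F\le T(X^0)\rho(H)^k$ for all rational $X^0\in\mathcal B$ and all $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
The instance is fixed, and only $X^0$ varies. Statement~2 includes small random initialization. It also includes the initialization used in the experiment of \cite{vr}, which adds Gaussian noise to a factor of $M$.
\end{remark}

\begin{remark}
The theorem is a worst-case result. The set $\Omega$ is designed, $n$ is very large, and the arithmetic is exact. The step size is well inside the stable range at $M$, but we do not claim that the loss decreases at every step. There is no conflict with the guarantees for random sampling.
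\end{remark}

We derive the theorem in three stages. We first simulate a counter machine by a polynomial map that tolerates errors. We then implement this map in a weighted completion problem. Finally, we prove stability and remove the weights. The lemmas are proved in the Appendix.

\subsection{A challenge of computing with errors}

A FRACTRAN program is a finite list of positive fractions. It multiplies the current positive integer by the first fraction that gives an integer, and it stops if there is none. By Conway's universality theorem \cite{conway}, there is a program whose set $\mathcal K$ of halting inputs is undecidable. Fix such a program, with fractions in lowest terms, and let $D$ be a common multiple of the denominators. The fraction applied to $\ell$ depends only on $\ell$ modulo $D$. Call it $a_j/b_j$ when $\ell\equiv-j$, where $0\le j<D$.

We run the program on a machine with a control state and two counters:
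\begin{align*}
(*;\ell_1,\ell_2)&\to(*;\ell_1-D,\ell_2+D)\ \text{ if }\ell_1\ge1,& (*;-j,\ell_2)&\to(j;0,\ell_2-j),\\
(j;\ell_1,\ell_2)&\to(j;\ell_1+a_j,\ell_2-b_j)\ \text{ if }\ell_2\ge1,& (j;\ell_1,0)&\to(*;\ell_1,0).
\end{align*}
If no fraction applies to the residue $-j$, the state $j$ is replaced by the halting state $\bot$. A \emph{sweep} is a maximal run in one state. Two sweeps take $(*;\ell,0)$ to $(j;0,\ell)$ and then to $(*;\ell a_j/b_j,0)$. Hence the machine reaches $\bot$ from $(*;\ell,0)$ exactly when $\ell\in\mathcal K$.

Let $Q$ be the set of states. A point $u=(y,t_1,t_2)\in\R^Q\times\R^2$ \emph{represents} $(q;\ell_1,\ell_2)$ if
\[
\norm{y-e_q}_\infty\le1/8\quad\text{and}\quad 8^{\ell_1}t_1,\ 8^{\ell_2}t_2\in[1/2,2].
\]
In the middle of a long sweep, such a point is close to $u_q=(e_q,0,0)$. We measure this by
\[
\Delta(u)=\min_{q\ne\bot}\norm{y-e_q}_\infty+t_1^2+t_2^2 .
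\]

A uniformly small error per step is not good enough, for two reasons. Sweeps are arbitrarily long, so the errors must vanish with $\Delta(u)$. Also, $t_1$ and $t_2$ can be arbitrarily small, so their errors must be relative. We obtain the second property from the group $\Gamma=\{\pm1\}^2$, which changes the signs of $t_1$ and $t_2$.

\begin{definition}
Let $\Gamma$ act by linear isometries on a normed space. Write $v=\sum_{\chi\in\{0,1\}^2}v^\chi$, where $v^\chi$ has parity $\chi_1$ under the first sign and $\chi_2$ under the second. For $\gamma\in(0,1]^2$, put
\[
\norm v_\gamma=\sum_\chi\gamma_1^{-\chi_1}\gamma_2^{-\chi_2}\norm{v^\chi}.
\]
The underlying norm is $\norm\cdot_\infty$ for points $u$ and $\norm\cdot_{2,\infty}$ for lists of vectors. We set $\gamma(u)=(\min\{1,t_1\},\min\{1,t_2\})$.
\end{definition}

Parities add modulo two under an equivariant multilinear map $L$. Therefore
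\begin{equation}\label{eq:multi}
\norm{L(v_1,\ldots,v_k)}_\gamma\le\norm L\,\norm{v_1}_\gamma\cdots\norm{v_k}_\gamma .
\end{equation}
Thus Taylor estimates for equivariant polynomial maps hold in all these norms with constants independent of $\gamma$. Moreover, $\norm u_{\gamma(u)}$ is bounded over all representatives.

\begin{lemma}\label{lem:machine}
There are $\varepsilon_0,C_0>0$ and an equivariant polynomial map $F$ with rational coefficients, fixing every $u_q$ with $q\ne\bot$, that has the following properties.
\begin{enumerate}
\item If $u$ represents a configuration whose successor has state $q'$, then the $y$-part of $F(u)$ is within $\frac18\min\{1,\Delta(u)\}$ of $e_{q'}$. In addition, $F$ multiplies $t_1$ and $t_2$ by factors in $[1/C_0,C_0]$.
\item Let $F^\circ$ be $F$ with the output coordinate $y_\bot$ set to zero. Let $u^0,u^1,\ldots$ be points with $\norm{u^0-(e_*,8^{-\ell},1)}_{(8^{-\ell},1)}\le\varepsilon_0$, and put
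\[
\beta_{-1}=1,\qquad\beta_j=\tfrac12\beta_{j-1}+\Delta(u^j)+2^{-j}.
\]
Suppose that the machine started at $(*;\ell,0)$ has not reached $\bot$ by step $k$, and that
\begin{equation}\label{eq:track}
\norm{u^{j+1}-F^\circ(u^j)}_{\gamma(u^j)}\le\varepsilon_0\beta_j\qquad(j<k).
\end{equation}
Then $u^k$ represents the $k$th configuration, and $\beta_k\le C_0$.
\end{enumerate}
\end{lemma}

\subsection{Integrating a circuit into the sampling set}

A \emph{weighted problem} has finitely many vertices, with masses $\mathsf m_i>0$, symmetric weights $w_{ij}\ge0$ and target vectors $x_i^*\in\R^r$, all rational. Its update is
\begin{equation}\label{eq:weighted}
x_i^+=x_i-\frac1{\mathsf m_i}\sum_jw_{ij}\bigl(\ip{x_i}{x_j}-\ip{x_i^*}{x_j^*}\bigr)x_j .
\end{equation}
We use two kinds of vertices, called nodes and anchors.

\textit{\textbf{Nodes.}} The nodes have mass one and form a ring of $N$ layers. Node $i$ has a color $c(i)\in\{1,\ldots,6\}$ and a rest position $x_i^\circ=\tau_ie_{c(i)}$, where $0<\tau_i\le1$. An edge between nodes joins consecutive layers and different colors. We require
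\begin{equation}\label{eq:budget}
\sum_{\text{nodes }j}w_{ij}(\tau_i^2+\tau_j^2)\le\frac1{10}.
\end{equation}
Then $K_i=I-\sum_{\text{nodes }j}w_{ij}x_j^\circ x_j^{\circ\top}$ is diagonal and positive definite.

\textit{\textbf{Anchors.}} There are $r$ anchors, each of large mass $1/\omega$. Every pair of anchors, including an anchor with itself, has weight $1/(2\omega)$. Anchor $c$ and node $i$ have weight $[K_i]_{cc}$. Let $J$ project onto the first six coordinates, and let $\Theta=(I+2\omega\phi J)^{1/2}$, where the rational $\phi>0$ is chosen in Lemma~\ref{lem:network}. The targets are $\Theta e_c$ for anchor $c$ and $\Theta^{-1}x_i^\circ$ for node $i$. We take $\omega=(\theta^2-1)/(2\phi)$ with $\theta>1$ rational and close to one, so that all data are rational.

Let $V$ be the matrix whose rows are the anchor vectors. With sums over nodes only, (\ref{eq:weighted}) becomes
\begin{equation}\label{eq:full}
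\begin{aligned}
x_i^+&=x_i-V^\top K_i(Vx_i-x_i^\circ)-\sum_jw_{ij}\ip{x_i}{x_j}x_j,\\
V^+&=V-\tfrac12(VV^\top-I)V+\omega\Bigl(\phi JV-\sum_iK_i(Vx_i-x_i^\circ)x_i^\top\Bigr).
\end{aligned}
\end{equation}
Put $d_i=x_i-x_i^\circ$. When $V=I$, the displacements are updated by
\begin{equation}\label{eq:G}
G(d)_i=-\sum_jw_{ij}\bigl(\ip{x_i}{d_j}x_j+\ip{x_j^\circ}{d_i}d_j\bigr).
\end{equation}
The anchors then stay in place if $\Phi(d):=\sum_iK_id_ix_i^\top$ equals $\phi J$.

The weights are symmetric, so a displacement normally spreads in both directions. We prevent this by orthogonality. Call $d$ a \emph{pulse} if it is supported in one layer, and if $x_i\perp x_j^\circ$ whenever $i$ is in that layer and $j$ is reached from $i$ by one or two backward edges. By (\ref{eq:G}), the image of a pulse is supported in the next layer. There it is given by the \emph{forward rule}
\begin{equation}\label{eq:forward}
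d_j^+=-\sum_{i\text{ in the previous layer}}w_{ij}\ip{x_j^\circ}{d_i}\,x_i .
\end{equation}

The ring will consist of $m+2$ blocks of layers. The first block computes $F_1$, the next $m$ compute $F_2$, and the last computes $F_3$, where
\[
F_1(u)=(1,F(u)),\qquad F_2(u)=(1,u'),\qquad F_3(u)=(1-y_\bot^2)\,(1,u).
\]
Here $u'$ is $u$ with $y_\bot$ replaced by $3y_\bot^2-2y_\bot^3$. Thus one revolution performs a machine step, rounds the halting flag, and extinguishes the pulse if the flag is set. The first layer of a block is its \emph{interface}.

\begin{lemma}\label{lem:network}
There is a rational $\phi>0$ such that, for every $m\ge1$, such a ring exists and satisfies (\ref{eq:budget}). Only finitely many different blocks occur as $m$ varies. The group $\Gamma$ permutes the nodes, preserving layers, weights and rest positions.

Every interface has a polynomial encoding $(u_0,u)\mapsto\iota(u_0,u)$, whose values are pulses in that layer, and a linear decoding with $\dec\iota(u_0,u)=u$. Both are rational and equivariant, and $\iota$ is affine in $(t_1,t_2)$. We have $G(\iota(0,0))=0$. For a block computing $F_b$, the following hold.
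\begin{enumerate}
\item The $G$-orbit of $\iota(1,u)$ through the block consists of pulses and reaches the next interface at $\iota(F_b(u))$.
\item Let $\Psi$ be the composition of the forward rules in the block. Then
\[
\mathrm D\Psi(\iota(1,u))=\mathrm D(\iota\circ F_b)(u)\,L_u,
\]
where $L_uv$ is an equivariant polynomial in $(u,v)$, linear in $v$.
\item If $u=u_q$ with $q\ne\bot$, every pulse in statement 1 satisfies $\Phi(d)=\phi J$.
\end{enumerate}
\end{lemma}

Statement~2 says that, to first order, a block turns any error into an error in the encoded data. Statement~3 makes the error caused by the anchors vanish with $\Delta(u)$.

\subsection{Stability and the undecidability of convergence}

The update commutes with a common rotation of all vectors. After every step we rotate so that $V$ is symmetric and positive definite. Let $\mathcal G_\omega$ be the resulting map on pairs $(d,V)$ with $V$ near $I$. It is also defined for $\omega=0$.

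At the start of a revolution, the \emph{data} are $u=\dec d$ and the \emph{error} is $(d-\iota(1,u),V-I)$. The \emph{reference orbit} is the $\mathcal G_0$-orbit of $(\iota(1,u),I)$. Put $\zeta=2^{-2^m}$.

\begin{lemma}\label{lem:stable}
There is a constant $C$ such that the following holds for all large $m$ and all $\omega\le\omega_0(m)$. There are norms $Z_\gamma$ on errors with $\norm\cdot_\gamma\le Z_\gamma\le C^m\norm\cdot_\gamma$. Suppose that $u$ represents a configuration with state other than $\bot$, and that the error has $Z_{\gamma(u)}$-norm $Z\le\sqrt\zeta$.
\begin{enumerate}
\item For $N+1$ steps, the orbit stays within $C^m(Z+\zeta)$ of the reference orbit.
\item If the next machine state is not $\bot$, then after $N$ steps the data $u^+$ and the $Z_{\gamma(u^+)}$-norm $Z^+$ of the error satisfy
\[
Z^+\le\tfrac12Z+C^m\zeta\Delta(u),\qquad\norm{u^+-F^\circ(u)}_{\gamma(u)}\le C^m\bigl(Z+\zeta\Delta(u)\bigr).
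\]
\item If the next machine state is $\bot$, then after $N+1$ steps the orbit is within $C^m(Z+\zeta)$ of $(0,I)$.
\end{enumerate}
\end{lemma}

It remains to replace the weights by a sampling set. For any vertex $i$, let $\Sigma_i=\mathsf m_i^{-1}\sum_jw_{ij}x_jx_j^\top$, where the sum is over all vertices.

\begin{lemma}\label{lem:blowup}
For every weighted problem and every $\varepsilon'>0$, there is a rational instance $(M,\Omega,\eta)$ whose rows are divided into classes, one for each vertex. The size of class $i$ is proportional to $\mathsf m_i$, and its rows in $X^*$ equal $x_i^*$. On matrices that are constant on classes, Algorithm~\ref{alg} coincides with (\ref{eq:weighted}). At such a matrix $X$, its Jacobian preserves the space of matrices with zero class means. On that space it differs by at most $\varepsilon'(1+\norm X_{2,\infty}^2)$, in operator norm, from the map that multiplies each row of class $i$ by $I-\Sigma_i$.
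\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Apply Lemma~\ref{lem:blowup} to the ring. We choose $m$ large, and then $\omega$, $\varepsilon'$ and $\delta$ small, in this order. Write $X=\bar X+X^\perp$, where $\bar X$ is constant on classes and $X^\perp$ has zero class means. Up to $O(\norm{X^\perp}_F^2)$, the part $\bar X$ follows $\mathcal G_\omega$ and the part $X^\perp$ follows the Jacobian at $\bar X$. Both parts are rotated together.

\emph{The solution.} The derivative of $\mathcal G_0$ at $(0,I)$ sends the error in $V$ to zero. By (\ref{eq:budget}), its $d$-to-$d$ part has norm at most $1/20$ in $\norm\cdot_{2,\infty}$. Hence, in the norm $\norm d_{2,\infty}+C\norm{V-I}_2$, the map $\mathcal G_0$ contracts by $1/4$ on a ball $\mathcal U$ whose radius does not depend on $m$. For small $\omega$, the map $\mathcal G_\omega$ contracts by $1/3$ there, and its fixed point is the target.

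At $(0,I)$ with $\omega=0$, we have $\Sigma_i=I$ for nodes and $\Sigma_i=I/2$ for anchors. Lemma~\ref{lem:blowup} therefore gives $\rho(H)\le1/2+\varepsilon$. After shrinking $\mathcal U$, it also shows that $X^\perp$ contracts while $\bar X\in\mathcal U$. So Algorithm~\ref{alg} converges once $\bar X$ is in the inner half of $\mathcal U$ and $X^\perp$ is small enough. As $\omega\to0$, the anchors account for almost all rows and their targets tend to an orthonormal basis. The other rows have norm at most one. Thus $\mu,\kappa\to1$.

\emph{Statement 1.} Let $Y_0+8^{-\ell}Y_1$ be the class-constant matrix with $V=I$ and $d=\iota(1,(e_*,8^{-\ell},1))$. Take $X^0$ in the stated ball. At the start of revolution $k$, let $u^k$ and $Z_k$ be the data and the error norm of $\bar X$. Put
\[
W_k=\frac{\norm{X^\perp}_F}{\gamma_1(u^k)\gamma_2(u^k)} .
\]
Let $C'$ denote constants that depend on the instance but not on $\ell$, $k$ or $\delta$. We claim that, until the machine halts, $u^k$ represents its $k$th configuration and
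\begin{equation}\label{eq:induct}
Z_k\le C^m\zeta\beta_{k-1},\qquad W_k\le2^{-k}W_0 .
\end{equation}
For $k=0$ this holds because $Z_0$, $W_0$ and the initial data error are at most $C'\delta$.

Assume the claim up to $k$, and suppose that the next state is not $\bot$. Since $\beta_{k-1}\le C_0$, Lemma~\ref{lem:stable} applies. Along the reference orbit, each node has all its neighbors at rest at some time, and then $I-\Sigma_i=0$. The product of the matrices $I-\Sigma_i$ over a revolution is thus zero for nodes and $2^{-N}I$ for anchors. By Lemma~\ref{lem:stable}-1 and Lemma~\ref{lem:blowup}, the actual revolution multiplies $\norm{X^\perp}_F$ by at most $2^{1-N}$.

The effect of $X^\perp$ on $\bar X$ during the revolution is at most $C'W_k\le\zeta2^{-k}$ in the weighted norms. Adding this to Lemma~\ref{lem:stable}-2 gives
\[
Z_{k+1}\le\tfrac12Z_k+C^m\zeta\bigl(\Delta(u^k)+2^{-k}\bigr)\le C^m\zeta\beta_k .
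\]
It also gives (\ref{eq:track}), because $C^{2m}\zeta\to0$. The weights $\gamma_1,\gamma_2$ change by factors bounded independently of $m$, so $W_{k+1}\le W_k/2$. Lemma~\ref{lem:machine} completes the induction.

If $\ell\in\mathcal K$, Lemma~\ref{lem:stable}-3 brings the orbit into the inner half of $\mathcal U$, and it converges. If $\ell\notin\mathcal K$, the state at the start of every revolution is close to some $\iota(1,u^k)$. By (\ref{eq:iota}) below, a node of some color $c$ then has inner product close to $\pm1$ with an anchor $s\ne c$. The corresponding entries of $M$ are zero, so $E^k\not\to0$.

In both cases the anchors stay close to their targets, $X^\perp$ stays small, and the nodes stay bounded. The nodes occupy a fraction of the rows that tends to zero with $\omega$. Hence $\norm{E^k}_F\le\varepsilon\norm M_F$.

\emph{Statement 2.} We argue as for Chaitin's halting probability \cite{chaitin}. By (\ref{eq:local}),
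\[
\mathcal B=\bigcup_k\{X^0:\norm{E^k}_F^2<\varrho^2\}.
\]
Each set is defined by a strict polynomial inequality with rational coefficients. So $\mathcal B$ is the union of a computable sequence of rational open cubes. For any rational cube $R$, we can therefore approximate both $\mathbb P(\mathcal B\cap R)$ and $\mathbb P(\mathcal B\setminus\bar R)$ from below. Their sum is $\mathbb P(\mathcal B)$. If that number were computable, we could compute $\mathbb P(\mathcal B\cap R)$ from $R$. For a cube inside the $\ell$th ball of statement~1, this probability is $\mathbb P(R)>0$ if $\ell\in\mathcal K$ and zero otherwise. This would decide $\mathcal K$.

\emph{Statement 3.} Fix a rational $\bar\rho\in(\rho(H),1)$. Given $T$ and a rational $X^0$, compute $k$ with $T(X^0)\bar\rho^k<\varrho$. By (\ref{eq:local}), $X^0\in\mathcal B$ exactly when $\norm{E^k}_F<\varrho$. This contradicts statement~1.
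\end{proof}

\section{Conclusion and Future work}

The local rate of gradient descent for matrix completion can be calculated for every instance. We showed that the basin, its Gaussian measure and a bound on the transient cannot, even for one well-conditioned instance of rank six with a designed sampling set. A general method for predicting convergence must therefore restrict the instance, the initial point or the step-size rule. Our construction does not settle ranks one to five, the non-symmetric factorization, or step-size rules that force the loss to decrease.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:machine}}

The state $*$ tests the first counter, and the states $j$ test the second. For each state $q\ne\bot$, consider the boxes in which $\norm{y-e_q}_\infty\le1/8$, the untested variable lies in $[0,8^D]$, and the tested variable lies in one of the intervals $[0,1/4]$ and $[8^i/2,2\cdot8^i]$. Here $0\le i<D$ for $q=*$, and $i=0$ otherwise. These boxes are compact and disjoint, and they contain all representatives of non-halting configurations. Each box determines a rule of the machine.

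On a box, define the ideal update $(e_{q'},\Lambda_1t_1,\Lambda_2t_2)$, where $q'$ is the next state. If the rule ends a sweep, put $\Lambda_l=1/t_l$ for the tested counter $l$. This resets $t_l$ to one. In every other case, let $\Lambda_l$ be the constant $8^{-a}$, where $a$ is the increment of counter $l$. The functions $e_{q'},\Lambda_1,\Lambda_2$ are smooth in $(y,t_1^2,t_2^2)$ near the boxes.

Approximate these functions in $C^1$ by rational polynomials in $(y,t_1^2,t_2^2)$. Add small rational linear forms in $y$ to make the values at the points $u_q$ exact. On a box containing $u_q$, the error is then at most $\varepsilon_0\Delta(u)$ by the mean value theorem. The same bound holds on the other boxes, where $\Delta\ge1/4$. This defines an equivariant map $F$, and statement~1 holds for small $\varepsilon_0$.

We prove statement~2 by induction on $k$. The constants depend only on the machine. Suppose that $u^0,\ldots,u^{k-1}$ are representatives. Then $\Delta(u^j)$ and $\beta_j$ are bounded for $j<k$. By (\ref{eq:track}),
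\[
\norm{y^{j+1}-e_{q_{j+1}}}_\infty\le2\varepsilon_0\beta_j,\qquad
\Bigl|\log\frac{t_l^{j+1}}{\Lambda_l(u^j)\,t_l^j}\Bigr|\le C\varepsilon_0\beta_j .
\]
For $\varepsilon_0\le1/8$, the first bound gives
\[
\beta_j\le\tfrac34\beta_{j-1}+(t_1^j)^2+(t_2^j)^2+2^{-j}.
\]
During a sweep both counters are strictly monotone and larger than $-D$. The sum of $t_1^2+t_2^2$ over a sweep is therefore bounded by two geometric series. Hence the sum of the $\beta_j$, $j<k$, over any three consecutive sweeps is at most $C$. Each counter is reset in every second sweep. So $|\log(8^{\ell_l}t_l^k)|\le C\varepsilon_0$, where $\ell_l$ is its value at step $k$. For small $\varepsilon_0$, the point $u^k$ is a representative, and $\beta_k$ is bounded. \qed

\subsection{Proof of Lemma~\ref{lem:network}}

Put $\varsigma=1/100$. The rational number $\tau>0$ will be chosen small in Step~6.

\emph{Step 1: gates and routing.} A \emph{type} is a word $(p',p,c,s,o)$ of five distinct colors. A \emph{gate} of this type has four nodes with rest position $\tau e_c$, indexed by signs $(\sigma,\sigma')$. It has two inputs, $A$ and $B$.

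A \emph{link} with coefficient $\alpha$ into $A$ starts at a gate of type $(\cdot,p',p,c,s)$ in the previous layer. It joins a target node with first sign $\sigma$ to the two source nodes whose signs have product $-\operatorname{sgn}(\alpha)\sigma$. These edges have weight $|\alpha|/(2\tau)$. A link into $B$ starts at a gate of type $(\cdot,p',p,c,o)$ and uses the second sign of the target. Thus the nodes one and two steps behind a gate have colors $p$ and $p'$.

For a gate with fourth letter $s$, define
\[
S=\tfrac14\sum\sigma\sigma'\ip{e_s}{d}\,x,\qquad R=\tfrac14\sum\ip{e_s}{d}\,x,
\]
with sums over its four nodes. We call $S$ its \emph{signal}. By (\ref{eq:forward}), a gate in the next layer receives the displacement $O+\sigma A+\sigma'B$. Here $A$ and $B$ are the sums of $\alpha S$ over the links into the respective inputs, and $O=-\sum|\alpha|R$ over all its incoming links. For a displacement of this form,
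\begin{equation}\label{eq:SR}
\begin{aligned}
S&=\ip{e_s}AB+\ip{e_s}BA,\\
R&=\ip{e_s}O(\tau e_c+O)+\ip{e_s}AA+\ip{e_s}BB .
\end{aligned}
\end{equation}

A gate is \emph{aligned} if $A=ae_s$, $B=be_o$ and $O$ is parallel to $e_c$. Then $S=ab\,e_o$ and $R=a^2e_s$, and we call $ab$ its \emph{value}. Gates fed by aligned gates are aligned, and a layer of aligned gates is a pulse. Links form linear combinations of values, and gates multiply them.

In every layer we keep a \emph{constant} gate, of value one, of every type. Unless stated otherwise, both its inputs are fed by constants. A value can be passed to the next layer through one input, with a constant at the other input. Passing it through $A$ deletes the first letter of the type and appends a letter. Passing it through $B$ fixes $o$ and does the same to the first four letters, using the five colors other than $o$.

In both cases we move among words of $k$ distinct letters from an alphabet of size $k+1$. Append the unused letter to the word. The two possible moves then act on positions as the cycles $(1\,\cdots\,k)$ and $(1\,\cdots\,k+1)$. These generate the symmetric group and have coprime orders. Hence any word can be reached from any other in every sufficiently large number of moves. We can therefore deliver any value to any type, and evaluate any rational polynomial.

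Write $u_0,u_1,\ldots$ for the coordinates of $(u_0,u)$. An interface has one gate for each coordinate $u_j$ and each type. The encoding $\iota$ gives it
\begin{equation}\label{eq:iota}
A=u_je_s,\qquad B=u_0e_o,\qquad O=-2e_c .
\end{equation}
The gates with $j=0$ serve as its constants. For $j\ge1$, the decoding reads $\frac14\sum\sigma\ip{e_s}d$ from the gate of one fixed type. If $(u_0,u)=0$, then $S=R=0$, so the next state is zero.

Now perturb $\iota(1,u)$ by an arbitrary $v$ in the interface. In Steps 2--4, all equalities are to first order in $v$.

\emph{Step 2: correcting directions.} When a signal passes through input $B$, (\ref{eq:SR}) shows that its error orthogonal to $e_o$ is multiplied by $I+e_se_s^\top$. Let $a,b,c_1,c_2,c_3$ be the colors other than $o$. Start with a constant of type $(a,c_1,c_2,c_3,o)$. Pass it through $B$ four times, appending the letters $a,c_1,c_2,c_3$. In parallel, do the same with $b,c_1,c_2,c_3$.

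The first route preserves the error in direction $e_b$, and the second doubles it. Link both routes into input $B$ of a gate of type $(c_1,c_2,c_3,a,o)$, with coefficients $2$ and $-1$. The result is a constant with no error in direction $e_b$. Any other direction orthogonal to $e_o$ that was free of error remains so.

Repeat this for all $b\ne o$ and all $o$, and route the results through $B$. We obtain constants of all types whose signals are parallel to their axes $e_o$. From now on, constants descend only from these.

We shall use the following observation twice. Suppose that some signals are parallel to their axes, and consider gates that descend only from them. After one layer, $A$ and $B$ are aligned. After two layers, $O$ lies in the span of $e_c$ and $e_p$, by (\ref{eq:SR}), so $\ip{e_s}O=0$. From the third layer on, the gates are aligned. We thus reach a layer of aligned constants, in which type $\pi$ has value $1+\lambda_\pi$ for a linear form $\lambda_\pi$ in $v$.

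\emph{Step 3: correcting amplitudes.} For each type $\pi$, we measure $\lambda=\lambda_\pi$ by a chain of gates $g_1,\ldots,g_5$. Feed input $A$ of $g_1$ from the constant of type $\pi$, with coefficient $\tau/\varsigma$. Feed its input $B$ from a constant. Feed input $A$ of $g_2$ from $g_1$ with coefficient $\varsigma^2/\tau$, and leave its input $B$ empty. If $g_2$ has third and fourth letters $c$ and $s$, then
\[
A=(\varsigma+O(v))e_s,\qquad O=-\tau(1+\lambda)^2e_c,\qquad\tau e_c+O=-2\tau\lambda e_c .
\]

Connect $g_2$ to input $B$ of a gate $g_3$ of color $s$. Use a modified link with coefficient $\varsigma^2/\tau$, in which the first sign of the source replaces the product of its signs. It delivers
\[
\frac{\varsigma^2}\tau\cdot\frac14\sum\sigma\ip{e_s}d\,x
=\frac{\varsigma^2}\tau\bigl(\ip{e_s}A(\tau e_c+O)+\ip{e_s}OA\bigr)=-2\varsigma^3\lambda\,e_c .
\]
Give $g_3$ a constant at input $A$, and pass its signal through input $B$ of $g_4$ and of $g_5$. The last letter of these three gates is $c$. We allow it to repeat the second letter of $g_3$ and the first letter of $g_4$. This does not violate the pulse condition, since their inputs $B$ vanish exactly when $v=0$. The first four letters of each gate remain distinct, so (\ref{eq:SR}) transmits the signal unchanged. The gate $g_5$ can be given an ordinary type.

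All the numbers $\lambda_\pi$ are now available as values, and can be routed to all types in a later layer. In that layer each constant has value $1+\sum_\pi n_\pi\lambda_\pi$, with integers $n_\pi$ independent of $\tau$. Subtract this sum when feeding the next layer. The new constants have signal $e_o$, with no first-order error.

\emph{Step 4: evaluation.} During Steps 2 and 3, carry one copy of each $u_j$, $j\ge1$. Now pass it through input $A$, with a corrected constant at $B$. By (\ref{eq:SR}), the signal is $\hat u_je_o$, where $\hat u=u+L_uv$. From here on, use only these signals and the corrected constants. Wait three layers, so that all these gates are aligned, and evaluate $F_b(\hat u)$.

In the last layer of the block, provide gates of all types with $A=e_s$ and $B=[F_b(\hat u)]_je_o$. Feed each gate of the next interface from two of them, with coefficients one. This produces (\ref{eq:iota}) for $F_b(\hat u)$, including $O=-2e_c$. For $v=0$ all the calculations are exact. Statements 1 and 2 follow for the gates.

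\emph{Step 5: symmetry.} Since $F_b$ is equivariant, we only add values of equal parity in $(t_1,t_2)$. Each input of a gate thus has a parity, and constants and the $\lambda_\pi$ are even. Let an element of $\Gamma$ flip $\sigma$ if it changes the sign of input $A$, and flip $\sigma'$ if it changes the sign of input $B$. This preserves every link. All maps constructed above are therefore equivariant.

\emph{Step 6: balancing the force on the anchors.} In every layer, keep spare gates of all types with $A=y_qe_s$, for every $q\ne\bot$. The interface already has them, and they are passed on through $A$. In the last layer of a block, take them instead from the corrected output of Step~4. At $u=u_{q'}$, these gates have $y_q=1$ if $q=q'$, and $y_q=0$ otherwise.

For every layer, state $q\ne\bot$ and color $s$, choose one such gate with fourth letter $s$. Add four single nodes $z_1,\ldots,z_4$ to the next layer, with rest positions $\tau_le_s$. Join $z_l$ to all four nodes of the gate with weight $w_l=\varsigma/\tau_l^2$. These nodes have no other edges in the ring, and $\Gamma$ fixes them. By (\ref{eq:forward}), $z_l$ receives the displacement $-4w_l\tau_ly_q^2e_s$, which respects the pulse condition. At an interface we include this displacement in $\iota$. Statements 1 and 2 remain true.

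The matrices $K_i$ of gate nodes do not depend on the $\tau_l$, because $w_l\tau_l^2=\varsigma$. They are equal on the four nodes of a gate. An aligned gate contributes
\[
4K_i\bigl(O(\tau e_c+O)^\top+AA^\top+BB^\top\bigr)
\]
to $\Phi$, which is diagonal. At the points $u_q$, all gate displacements stay bounded as $\tau\to0$, except in the $720$ gates $g_3$. These have $\norm O_2=1+\varsigma^4/\tau$. So the gates of any layer contribute diagonal entries of absolute value at most
\[
b_\tau=C+10^4\varsigma^8\tau^{-2},
\]
with $C$ rational. Put $\phi=b_\tau+1$.

At $u_q$, the four nodes belonging to $(q,s)$ add
\[
\sum_l4w_l\tau_l^2(4w_l-1)=16\varsigma^2\sum_l\tau_l^{-2}-16\varsigma
\]
to $\Phi_{ss}$. They affect no other entry, and they are at rest at the other points $u_{q'}$. Statement~3 therefore prescribes a rational value of $\sum_l\tau_l^{-2}$, which is at least $1/(16\varsigma^2)$. By Lagrange's four-square theorem, the corresponding sphere in $\R^4$ has a rational point. Its rational points are then dense, so we can choose rational $\tau_l\in(0,1]$. Furthermore,
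\[
\tau^2\sum_lw_l\le\frac{\tau^2(2b_\tau+2)}{16\varsigma}=O(\tau^2)+1250\,\varsigma^7 .
\]

It remains to check (\ref{eq:budget}). At any node, the links with coefficient $\varsigma^2/\tau$ contribute at most $4\varsigma^2$. The other links contribute $O(\tau)$. The new edges contribute at most $4\varsigma+4\tau^2\sum_lw_l$. The total is below $1/10$ for small $\tau$. All choices in a layer depend only on its place in a block and on the kinds of that block and its neighbors. Hence $\tau$ and $\phi$ can be chosen independently of $m$, and only finitely many blocks occur. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

We use the norm $\norm\cdot_\gamma$ with $\gamma=\gamma(u)$. The group $\Gamma$ acts trivially on $V$. By (\ref{eq:multi}), the constants $C$ below do not depend on $u$ or $\gamma$. They do not depend on $m$ either, and $N\le Cm$.

\emph{The reference orbit.} The map $\varphi(z)=3z^2-2z^3$ satisfies $|\varphi(z)|\le4z^2$ for $|z|\le1/8$, and $1-\varphi(z)=\varphi(1-z)$. The data $\tilde u$ entering the last block equal $F(u)$, except for the halting flag $z$. By Lemma~\ref{lem:machine}-1,
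\begin{equation}\label{eq:flag}
\begin{aligned}
|z|&\le\zeta\Delta(u)&&\text{if the next state is not }\bot,\\
|1-z|&\le\zeta&&\text{if the next state is }\bot.
\end{aligned}
\end{equation}
The reference orbit is bounded, and after $N$ steps it is at $\iota((1-z^2)(1,\tilde u))$. In the second case of (\ref{eq:flag}), one more step brings it within $C\zeta$ of $(0,I)$.

For $\omega=0$ and symmetric $V$, (\ref{eq:full}) gives $V^+=\frac32V-\frac12V^3$. So no rotation is needed, and $\mathcal G_0$ is an equivariant polynomial map. Its first two derivatives are bounded by $C$ near the reference orbit. Over $N+1$ steps, a small error of size $Z$ therefore grows to at most $C^mZ$, and linearization is accurate to $C^mZ^2$.

\emph{The linearized map.} First assume that there is no error in $V$. The derivative of (\ref{eq:G}) sends $v$ to
\begin{align*}
v_i^+=-\sum_jw_{ij}\bigl(&\ip{v_i}{d_j}x_j+\ip{x_i}{v_j}x_j+\ip{x_i}{d_j}v_j\\
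&+\ip{x_j^\circ}{v_i}d_j+\ip{x_j^\circ}{d_i}v_j\bigr).
\end{align*}
Let $\xi_h$ be the norm of $v$ in the layer $h$ places ahead of the pulse, for $0\le h<N$. The layer just behind the pulse has $h=N-1$. Since the pulse advances by one layer, the formula has the following consequences.
\begin{enumerate}
\item[(a)] Away from the pulse, only $\ip{x_i^\circ}{v_j}x_j^\circ$ remains. By (\ref{eq:budget}), $\xi_h^+\le(\xi_h+\xi_{h+2})/20$ for $1\le h\le N-3$.
\item[(b)] We have $\xi_{N-2}^+\le\xi_{N-2}/20+C(\xi_{N-1}+\xi_0)$.
\item[(c)] The error in the new pulse is given by the linearized forward rule, up to $C(\xi_1+\xi_2)$.
\item[(d)] In the layer that the pulse leaves, $v_i^+=-\sum_jw_{ij}\ip{x_i}{v_j}x_j^\circ$ up to $C\xi_1$, where $j$ runs over the previous layer.
\end{enumerate}
Applying the main term of (d) twice gives zero. Indeed, the vectors $x_i$ of the next pulse are orthogonal to the rest positions two edges behind them.

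Put $\Xi=\max_{1\le h\le N-2}2^{N-h}\xi_h$. Then $\xi_1,\xi_2\le2^{2-N}\Xi$. By (a) and (b), each step gives
\[
\Xi^+\le\tfrac14\Xi+C(\xi_0+\xi_{N-1}).
\]
At an interface, let $v_0$ be the error in the pulse layer, and put
\[
\nu=\norm{v_0-\mathrm D\iota\,(\dec v_0)}_\gamma+\xi_{N-1},
\]
where $\mathrm D\iota$ is the derivative of $\iota(1,\cdot)$. The subtracted vector is tangent to a family of exact pulse orbits. In a block computing $F_1$ or $F_2$, it affects neither $\Xi$ nor the next value of $\nu$, so we may remove it.

Let $\Xi$ and $\nu$ be the values at the start of such a block. Let $\bar\Xi$ be the maximum of $\Xi$ during the block. By (c) and (d), $\xi_0+\xi_{N-1}\le C(\nu+2^{-N}\bar\Xi)$ throughout. For large $N$, it follows that $\bar\Xi\le2\Xi+C\nu$. At the next interface,
\[
\Xi_{\rm new}\le\tfrac14\Xi+C\nu+C2^{-N}\bar\Xi,\qquad\nu_{\rm new}\le C2^{-N}\bar\Xi .
\]
The second bound uses Lemma~\ref{lem:network}-2 for the pulse layer, and the cancellation in (d) for the layer behind it. Consequently, for a fixed large $C_1\ge4$ and all large $N$, each such block at least halves $\Xi+C_1\nu$.

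If the next state is not $\bot$, the last block obeys the same estimate with an additional term $C^m|z|\norm v_\gamma$, where $v$ is the error at the start of the revolution. This holds because $F_3$ and its derivative are within $C|z|$ of those of $u\mapsto(1,u)$ at $\tilde u$.

For errors at the start of a revolution, define
\[
Z_\gamma=\Xi+C_1(\xi_0+\xi_{N-1})+C_2^m\norm{V-I}_2 .
\]
These errors decode to zero, so $\nu=\xi_0+\xi_{N-1}$. In the linearized map, an error in $V$ disappears after one step. It contributes at most $C^m\norm{V-I}_2$ to the final value of $\Xi+C_1\nu$. Take $C_2\ge2C$. Combining the linear estimate, the quadratic remainder and (\ref{eq:flag}), we find that for $\omega=0$ and a next state other than $\bot$, the final error has $Z_\gamma$-norm at most
\begin{equation}\label{eq:omega0}
C2^{-m}Z+C^m\bigl(\zeta Z+Z^2+\zeta\Delta(u)\bigr).
\end{equation}
The final data are within $C^m(Z+\zeta\Delta(u))$ of $F^\circ(u)$.

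\emph{Moving anchors.} Let $C_m$ denote constants that may depend on $m$. By (\ref{eq:full}), the difference between $\mathcal G_\omega$ and $\mathcal G_0$ is at most
\[
C_m\omega\bigl(\norm{\Phi(d)-\phi J}_2+\norm{V-I}_2\bigr).
\]
This includes the normalizing rotation, which is a smooth function of $V^+$ and commutes with $\Gamma$. At each time in the revolution, the value of $\Phi$ on the reference orbit is $\Gamma$-invariant. It is therefore a polynomial in $(y,t_1^2,t_2^2)$. By Lemma~\ref{lem:network}-3 it equals $\phi J$ at every $u_q$, so it is within $C_m\Delta(u)$ of $\phi J$.

The total effect of $\omega$ over a revolution is thus at most $C_m\omega(\Delta(u)+Z)$. Over $N+1$ steps it is at most $C_m\omega$. Choose $\omega_0(m)$ with $C_m\omega_0(m)\le\zeta$. Statements 1 and 3 follow, as does the data estimate in statement~2. That estimate and Lemma~\ref{lem:machine}-1 show that $\gamma(u^+)$ is within a constant factor of $\gamma(u)$. Changing the weights therefore multiplies (\ref{eq:omega0}) by at most $C$. Since $Z\le\sqrt\zeta$, the bound on $Z^+$ follows for large $m$. \qed

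\subsection{Proof of Lemma~\ref{lem:blowup}}

Choose a rational $w>0$ such that all $p_{ij}=w_{ij}/(w\,\mathsf m_i\mathsf m_j)$ are at most one. Let $q\ge2$ be a common denominator of the $p_{ij}$, and let $a$ be a common denominator of the masses. For a large integer $b$, let class $i$ consist of $a\,\mathsf m_i$ copies of $\mathbb Z_q^b\times\mathbb Z_q$. Its size is $n_i=a\,\mathsf m_iq^{b+1}$. Observe the entry between $(\xi,s)$ in class $i$ and $(\xi',s')$ in class $j$ when
\[
\xi\cdot\xi'+s+s'\in\{0,1,\ldots,qp_{ij}-1\}\pmod q .
\]
This set $\Omega$ is symmetric. Every row of class $i$ has exactly $p_{ij}n_j$ observed entries in class $j$. With $\eta=w/(aq^{b+1})$, we have $\eta p_{ij}n_j=w_{ij}/\mathsf m_i$. Hence Algorithm~\ref{alg} reduces to (\ref{eq:weighted}) on class-constant matrices.

Expand the indicator of the observed residues in characters of $\mathbb Z_q$. The trivial character has coefficient $p_{ij}$, and the others have coefficients of modulus at most one. For a character $\psi$ of order $h\ge2$, the $q\times q$ matrix $[\psi(\xi\xi')]$ consists of repeated rows and columns of the $h\times h$ Fourier matrix. Its norm is $q/\sqrt h$. Taking tensor powers, we see that the $(i,j)$ block of the sampling matrix is within $q\,2^{-b/2}\sqrt{n_in_j}$, in spectral norm, of the constant matrix with entries $p_{ij}$.

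The Jacobian of Algorithm~\ref{alg} acts on row $\alpha$ by
\[
v_\alpha\mapsto v_\alpha-\eta\sum_{(\alpha,\alpha')\in\Omega}\Bigl(\ip{v_\alpha}{x_{\alpha'}}x_{\alpha'}+\ip{x_\alpha}{v_{\alpha'}}x_{\alpha'}+\bigl(\ip{x_\alpha}{x_{\alpha'}}-M_{\alpha\alpha'}\bigr)v_{\alpha'}\Bigr).
\]
It is symmetric. At a class-constant $X$ it preserves the class-constant matrices, and hence also those with zero class means. The terms containing $v_\alpha$ give $(I-\Sigma_i)v_\alpha$. In the other terms, the constant part of each sampling block annihilates matrices with zero class means. Since $\eta\sqrt{n_in_j}$ does not depend on $b$, these terms have norm at most $C2^{-b/2}(1+\norm X_{2,\infty}^2)$. Taking $b$ large completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{vr} T. Vu and R. Raich, ``Exact linear convergence rate analysis for low-rank symmetric matrix completion via gradient descent,'' arXiv:2102.02396, 2021.
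\bibitem{glm} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no spurious local minimum,'' in \emph{NeurIPS}, 2016.
\bibitem{chenli} J. Chen and X. Li, ``Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{mwcc} C. Ma, K. Wang, Y. Chi, and Y. Chen, ``Implicit regularization in nonconvex statistical estimation,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\bibitem{mafattahi} J. Ma and S. Fattahi, ``Convergence of gradient descent with small initialization for unregularized matrix completion,'' arXiv:2402.06756, 2024.
\bibitem{cly} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{hmrw} M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, ``Computational limits for matrix completion,'' in \emph{COLT}, 2014.
\bibitem{yzls} B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, ``Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods,'' arXiv:2110.10279, 2021.
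\bibitem{lm} S. Liang and G. Mont\'ufar, ``Gradient descent with large step sizes: Chaos and fractal convergence region,'' preprint, 2025.
\bibitem{km} P. Koiran and C. Moore, ``Closed-form analytic maps in one and two dimensions can simulate universal Turing machines,'' \emph{Theoret. Comput. Sci.}, vol. 210, 1999.
\bibitem{gcb} D. S. Gra\c ca, M. L. Campagnolo, and J. Buescu, ``Computability with polynomial differential equations,'' \emph{Adv. Appl. Math.}, vol. 40, 2008.
\bibitem{gz} D. S. Gra\c ca and N. Zhong, ``An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable,'' \emph{Theory Comput. Syst.}, vol. 57, 2015.
\bibitem{crw} V. Chatziafratis, T. Roughgarden, and J. R. Wang, ``On the computational power of online gradient descent,'' in \emph{COLT}, 2019.
\bibitem{afp} G. P. Andrade, R. Frongillo, and G. Piliouras, ``No-regret learning in games is Turing complete,'' in \emph{ACM EC}, 2023.
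\bibitem{ss} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol. 50, 1995.
\bibitem{conway} J. H. Conway, ``FRACTRAN: A simple universal programming language for arithmetic,'' in \emph{Open Problems in Communication and Computation}, Springer, 1987.
\bibitem{chaitin} G. J. Chaitin, ``A theory of program size formally identical to information theory,'' \emph{J. ACM}, vol. 22, 1975.
\end{thebibliography}

\end{document}
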